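\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{example}[thm]{Example}
\newtheorem{proposition}[thm]{Proposition}

\newcommand{\greedy}{\mathit{greedy}}
\newcommand{\halve}{\mathit{halve}}
\newcommand{\gridApprox}{\mathit{gridApprox}}
\newcommand{\linApprox}{\mathit{linApprox}}

\begin{document}

\title{Simple In-Place Kolmogorov Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that a random variable with $n$ outcomes can be approximated optimally, in Kolmogorov distance, by one with at most $m$ outcomes, in deterministic $O(n\log n)$ time and with $O(1)$ words of extra memory. These are the bounds stated by Cohen, Grinshpoun and Weiss. One argument covers both the one-sided and the two-sided problem. We replace their search over sub-matrices by a scan of successively finer grids, whose analysis rests on one observation: an interval with $t$ multiples of $2s$ has at most $2t+1$ multiples of $s$. The only external result we use is linear-time median finding.
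\end{abstract}

\section{Introduction}

Computations with discrete distributions often have to replace a large probability table by a small one. A motivating case is the estimation of the probability that a schedule misses its deadline, where the tables grow with every addition of task durations~\cite{CSW15,CGW18}. The replacement should change the answers to queries of the form $Pr(X\le t)$ as little as possible.

The error is therefore measured by the Kolmogorov distance $d_K(X,X')=\sup_t|F_X(t)-F_{X'}(t)|$, where $F_X(t)=Pr(X\le t)$. The size $|X|$ of a random variable is the number of points in its support.

\begin{definition}\label{def:opt}
An optimal $m$-approximation of $X$ is a minimiser of $d_K(X,X')$ over all $X'$ with $|X'|\le m$. An optimal one-sided $m$-approximation is a minimiser over all $X'$ with $|X'|\le m$ and $F_X\le F_{X'}$ everywhere.\footnote{The inequality is printed as strict in~\cite{CGW22}. It has to be read as weak, since both functions eventually equal one.}
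\end{definition}

The main result of Cohen, Grinshpoun and Weiss~\cite[Theorems~11 and~12]{CGW22} is that an optimal approximation can be computed in $O(n\log n)$ time and $O(1)$ memory, where $n=|X|$. Our contribution is a simpler algorithm and proof. They apply to both versions of the problem, to every $m\ge1$ and to arbitrary real probabilities.

Arithmetic operations and comparisons have unit cost, and a word holds a real number or an integer of $O(\log n)$ bits. Constant memory has its usual in-place meaning: the algorithm uses $O(1)$ words besides its input, and it may swap input entries, all of which it puts back. The output is only written, never read. We also obtain the same bounds for a read-only input, provided that the $m$-row output table can be both read and written.

Section~\ref{sec:relwork} reviews earlier proofs and identifies the ideas that we borrow. Section~\ref{sec:alg} contains the algorithm and the complete proof. Section~\ref{sec:discussion} comments on the memory model.

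\section{Related work}\label{sec:relwork}

The closest works are~\cite{CGW22} and its two-sided predecessor by Cohen and Weiss~\cite{CW19}. See also the journal article~\cite{CGW24}; our comments refer to the text of~\cite{CGW22}. Slower exact algorithms had appeared in~\cite{CGW18,CFW18}. The algorithm $\linApprox$ of~\cite{CGW22} uses a greedy test to decide whether a given error is attainable, and looks for the least attainable error in a sorted matrix of candidates. We keep this plan, and our test is a variant of theirs. What we replace is the search.

The search in $\linApprox$ is that of Frederickson and Johnson~\cite{FJ84}, as applied to step functions by Fournier and Vigneron~\cite{FV11}. It pads the matrix, repeatedly quarters a family of sub-matrices, and prunes the family using the medians of their smallest and of their largest entries. Its running time depends on a bound for the number of surviving sub-matrices. That bound is not proved in~\cite{CGW22}. For a proof, by a simultaneous induction that counts sub-matrices and unresolved corners along diagonals, see Frederickson and Zhou~\cite[Lemma~2.1]{FZ17}. Our search needs none of these steps.

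The memory bound is not proved in~\cite{CGW22} either, and it requires a change of algorithm. Indeed, $\linApprox$ never discards a sub-matrix that contains the optimal error. If $X$ is uniform, $n$ is even and $m=2$, the one-sided optimum $1/2-1/n$ occurs about $n/2$ times in the matrix of differences, so $\Omega(n)$ sub-matrices are stored at the end.

Other methods reach the time bound as well. One can test the weighted median of the middle candidates of the rows, following Johnson and Mizoguchi~\cite{JM78}, but this keeps a record for each of the $n$ rows. One can test random candidates (see~\cite{Liu10} for a randomised approach to step functions), but this bounds only the expected time. More elaborate methods, with linear memory, give faster algorithms for related fitting and partitioning problems~\cite{FV11,Stout14,FZ17}.

Our ingredients are classical. Passing to every other row and column of a sorted matrix is the idea behind the selection algorithm of Mirzaian and Arjomandi~\cite{MA85}. Halving a buffer at its median whenever it fills is a folklore way to find the smallest items of a stream. Reading the candidates off the comparisons of a test comes from Megiddo's parametric search~\cite{Meg79}. Storing a bit in the order of two keys is a standard device of implicit data structures~\cite{Mun86}. What is new, as far as we know, is the combination of the first two ideas in Lemma~\ref{lem:pass}. It gives one count from which both the time bound and the memory bound follow.

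\section{An algorithm for optimal approximation}\label{sec:alg}

As in~\cite{CGW22}, $X$ is given by its support $x_1<\dots<x_n$ and the numbers $c_i=F_X(x_i)$. (A table of masses is converted to this form, and back, in place in linear time.) We put $c_0=0$, so that $0=c_0<c_1<\dots<c_n=1$. If $m\ge n$ then $X$ itself is optimal, so we assume $1\le m<n$. Set $\sigma=0$ for the one-sided problem and $\sigma=1$ for the two-sided problem.

\begin{definition}
A number $\varepsilon\ge0$ is feasible if some $X'$ with $|X'|\le m$ satisfies
\begin{equation}\label{eq:band}
F_X(t)-\sigma\varepsilon\;\le\;F_{X'}(t)\;\le\;F_X(t)+\varepsilon\qquad\text{for all }t.
\end{equation}
\end{definition}

Our task is to find the least feasible number and a corresponding $X'$. Every number above a feasible one is feasible. The number $1$ is feasible (take $X'=x_1$), and $0$ is not, because $m<n$. Algorithm~\ref{alg:greedy} decides feasibility by making each jump of $F_{X'}$ as late and as high as~\eqref{eq:band} permits.

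\begin{algorithm}[ht]
\DontPrintSemicolon
$g_0\gets0$\;
\For{$k\gets1$ \KwTo $m$}{
  $i_k\gets$ the least $i$ with $c_i>g_{k-1}+\sigma\varepsilon$, or $n$ if there is none\;
  $g_k\gets\min\{1,\,c_{i_k}+\varepsilon\}$\;
  \lIf{$g_k=1$}{\Return{success}}
}
\Return{failure}\;
\caption{$\greedy(\varepsilon)$}
\label{alg:greedy}
\end{algorithm}

If $g_k<1$ then $i_k<n$ and $g_k\ge c_{i_k}$, so $i_{k+1}>i_k$ and $g_{k+1}>g_k$. Hence the pairs $(x_{i_k},g_k)$ of a successful run are the cumulative table of a random variable. We call it the \emph{variable of the run}.

\begin{example}
Let $x_i=i$, $(c_1,\dots,c_5)=(0.2,0.5,0.6,0.9,1)$ and $m=2$. For $\sigma=1$ and $\varepsilon=0.2$ the table of the run is $\{(2,0.7),(5,1)\}$. For $\sigma=0$ and $\varepsilon=0.4$ it is $\{(1,0.6),(4,1)\}$. In both cases every smaller $\varepsilon$ leads to failure.
\end{example}

\begin{proposition}\label{prop:greedy}
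$\greedy(\varepsilon)$ succeeds if and only if $\varepsilon$ is feasible, and then the variable of the run satisfies~\eqref{eq:band}.
\end{proposition}
\begin{proof}
Suppose that the run succeeds, with variable $X'$, so $|X'|\le m$. In each round $k$ we have $F_X(t)-\sigma\varepsilon\le g_{k-1}$ for $t<x_{i_k}$, and $g_k\le F_X(t)+\varepsilon$ for $t\ge x_{i_k}$. This gives~\eqref{eq:band} on every step of $F_{X'}$, the upper bound being trivial at height $0$ and the lower bound at height $1$.

Suppose that the run fails, although a variable $Y$ with support $y_1<\dots<y_r$, $r\le m$, satisfies~\eqref{eq:band}. Put $h_0=0$ and $h_k=F_Y(y_k)$. We show by induction that $h_k\le g_k$. Since $g_k<1$ we have $i_k<n$, and so
\[
F_Y(x_{i_k})\ge c_{i_k}-\sigma\varepsilon>g_{k-1}\ge h_{k-1}.
\]
Thus $y_k\le x_{i_k}$, and $h_k\le F_Y(x_{i_k})\le c_{i_k}+\varepsilon=g_k$. For $k=r$ this reads $1\le g_r$, a contradiction.
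\end{proof}

\begin{proposition}\label{prop:cost}
$\greedy(\varepsilon)$ can be run in time $O(\min\{n,\,m\log n\})$ with $O(1)$ memory, without reading the $x_i$.
\end{proposition}
\begin{proof}
The increasing indices $i_k$ can be found by one scan, or by at most $m$ binary searches. Only the latest $i_k$ and $g_k$ are kept.
\end{proof}

Call the numbers $(c_j-c_i)/d$, with $0\le i,j\le n$ and $d\in\{1,2\}$, the \emph{candidates}.

\begin{lemma}\label{lem:candidates}
If $\ell\ge0$ is infeasible, $u$ is feasible, and no candidate lies in the open interval $(\ell,u)$, then $u$ is the least feasible number.
\end{lemma}
\begin{proof}
The course of $\greedy(\varepsilon)$ is decided by comparisons of the forms $c_j>c_0+\sigma\varepsilon$, $c_j>c_i+(1+\sigma)\varepsilon$ and $c_n>c_i+\varepsilon$. Each is either independent of $\varepsilon$ or says that $\varepsilon<e$ for a candidate $e$. So it has the same answer for all $\varepsilon\in[\ell,u)$. As the run fails at $\ell$, it fails throughout $[\ell,u)$.
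\end{proof}

It remains to shrink $(\ell,u)$ until it contains no candidate. Algorithm~\ref{alg:grid} does this for each $d$ in turn. The \emph{value} of a pair $(i,j)$ is $(c_j-c_i)/d$, and the pair is \emph{live} if its value lies in the current interval $(\ell,u)$. Let $I_s$ be the set of multiples of $s$ in $\{0,\dots,n\}$. \emph{Pass $s$} feeds the live pairs of the grid $I_s\times I_s$ into a buffer $B$, whose capacity $b\ge1$ is chosen in the proof of Theorem~\ref{thm:complexity}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwProg{Proc}{procedure}{}{}
$\ell\gets0$, $u\gets1$\;
\For{$d\gets1,2$}{
  \For{$s\gets2^{\lfloor\log_2n\rfloor},\dots,4,2,1$}{
    $B\gets\emptyset$\;
    \ForEach{$(i,j)\in I_s\times I_s$, row by row, that is live when reached}{
      insert $(i,j)$ into $B$\;
      \lIf{$|B|=b$}{$\halve()$}
    }
  }
  \lWhile{$B\ne\emptyset$}{$\halve()$}
}
\Return{the variable of the run $\greedy(u)$}\;
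\BlankLine
\Proc{$\halve()$}{
  $e\gets$ the $\lceil|B|/2\rceil$-th smallest value in $B$, counting repetitions\;
  \leIf{$\greedy(e)$ succeeds}{$u\gets e$}{$\ell\gets e$}
  delete from $B$ the pairs that are no longer live\;
}
\caption{$\gridApprox(X,m)$}
\label{alg:grid}
\end{algorithm}

The buffer holds only live pairs when $\halve$ is called. Hence the interval $(\ell,u)$ only shrinks, with $\ell$ always infeasible and $u$ always feasible. Each call deletes all values $\ge e$ or all values $\le e$, and thus at least half of the buffer.

\begin{lemma}\label{lem:pass}
Pass $s$ makes at most $4b+3|I_s|$ insertions. When it ends, every live pair of $I_s\times I_s$ is in $B$.
\end{lemma}
\begin{proof}
A pair of the grid that is live at the end of the pass was live all along, so it was inserted and never deleted. This proves the second claim.

Consequently, at most $b$ pairs of $I_{2s}\times I_{2s}$ are live when pass $s$ begins. (For the first pass this holds because $I_{2s}=\{0\}$.) The values are monotone in each index, so the live pairs of any row or column form an interval. An interval with $t$ multiples of $2s$ has at most $2t+1$ multiples of $s$. Applied to the rows, this gives at most $2b+|I_s|$ live pairs in $I_{2s}\times I_s$. Applied next to the columns, it gives at most $2(2b+|I_s|)+|I_s|$ live pairs in $I_s\times I_s$. Only these can be inserted during the pass.
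\end{proof}

\begin{theorem}\label{thm:correctness}
$\gridApprox(X,m)$ returns an optimal $m$-approximation of $X$ if $\sigma=1$, and an optimal one-sided $m$-approximation if $\sigma=0$.
\end{theorem}
\begin{proof}
For each $d$, the buffer holds all live pairs after the pass with $s=1$, so none is left when the while loop has emptied it. At the end, therefore, $(\ell,u)$ contains no candidate. By Lemma~\ref{lem:candidates}, $u$ is the least feasible number, and by Proposition~\ref{prop:greedy} the returned variable attains it.
\end{proof}

To implement $\halve$ we use the theorem of Blum et al.~\cite{BFPRT73}: an item of given rank among $N$ items can be found deterministically, by comparisons, in $O(N)$ steps and with $O(N)$ cells that hold items or indices. Our items are pairs of indices, whose values are recomputed whenever they are compared. So there is an absolute constant $K$ such that the buffer and the storage for median finding, stack included, occupy at most $Kb$ integer cells with at most $Kb\log_2n$ bits in total. We call these cells the \emph{workspace}. Everything else takes $O(1)$ words.

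\begin{theorem}\label{thm:complexity}
$\gridApprox(X,m)$ can be run in place, in time $O(n\log n)$ and with $O(1)$ words of extra memory. The same bounds hold for a read-only input if the output table can be read and written.
\end{theorem}
\begin{proof}
Let $b=O(n/\log n)$. There are $O(\log n)$ passes and $|I_s|\le 2n/s$, so Lemma~\ref{lem:pass} gives $O(b\log n+n)=O(n)$ insertions in all. This has three consequences.
\begin{enumerate}
\item \emph{Finding the live pairs takes $O(n\log n)$ time.} A binary search finds the next pair of the current grid row whose value exceeds $\ell$. Either that pair exists and is live, or the row is finished. Thus we need one search per insertion and one for each of the $O(n)$ rows of all the passes.
\item \emph{Maintaining the buffer takes $O(n)$ steps on the workspace.} A call of $\halve$ takes $O(|B|)$ steps apart from running $\greedy$, and it deletes at least $|B|/2$ inserted pairs.
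\item \emph{There are $O(n/b)$ runs of $\greedy$.} Each call of $\halve$ within a pass deletes at least $b/2$ pairs, and the while loops make $O(\log n)=O(n/b)$ further calls.
\end{enumerate}

Take $b=b_0:=\lceil n/(2K\log_2n)\rceil$. Then $\greedy$ is run $O(\log n)$ times, at cost $O(n)$ each. The workspace has at most $\lfloor n/2\rfloor+O(\log n)$ bits. For $t\le n/2$, store its $t$-th bit in the order of the distinct entries $x_{2t-1}$ and $x_{2t}$: increasing for $0$, swapped for $1$. The remaining bits fit in $O(1)$ words. This does not disturb the search, which otherwise reads only the $c_i$. A step on the workspace now costs $O(\log n)$, so the total time is $O(n\log n)$. Before the final run of $\greedy$, put each pair back in order. That run writes the rows $(x_{i_k},g_k)$ as it finds them.

For a read-only input, take $b=\min\{b_0,\lceil m/K\rceil\}$. The workspace has at most $m+K$ cells, so all but $O(1)$ of them can be kept in the output table until the final run. If $b=b_0$, the runs of $\greedy$ cost $O(n\log n)$ as before. Otherwise there are $O(n/m)$ runs, at cost $O(m\log n)$ each by Proposition~\ref{prop:cost}.
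\end{proof}

\section{Discussion and future work}\label{sec:discussion}

Each implementation in Theorem~\ref{thm:complexity} works inside one of the two tables. We do not claim constant memory when the input is read-only and the output is also write-only. In that model the problem contains selection. Given $a_1,\dots,a_N\in(0,1)$, take the cumulative weights $2,\,2+a_1,\,4,\,4+a_2,\dots,2N,\,2N+a_N$, and measure errors before normalising. For $\sigma=0$ and $\varepsilon<1$, $\greedy$ needs exactly $N+|\{i\colon a_i>\varepsilon\}|$ rounds. So for $m=N+k$ with $0\le k<N$, the optimal error is the $(k+1)$-st largest $a_i$. The best deterministic bound we know for selecting from read-only real numbers with $O(1)$ words is $O(N^{1+\delta})$, for any fixed $\delta>0$; see~\cite[Table~1]{EJKS14}.

The introduction of~\cite{CGW22} speaks informally of linear time, whereas its theorem states the $O(n\log n)$ bound proved here. Linear time is known for the related problem of partitioning a path, with linear memory~\cite{FZ17}. It would be interesting to obtain linear time and constant memory together.

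\end{document}
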